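\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{st}{Statement}[section]

\newcommand{\sg}{\sigma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Lower Bounds for the Volume of a Gaussian Simplex and for its Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider an $l$-dimensional simplex in $\R^d$, $d\geqslant 2$, with centered jointly Gaussian vertices, such that the edges issuing from one vertex have an invertible joint covariance matrix. For independent standard vertices with scalar weights, the volume is known to be distributed as a multiple of $\chi_{d-l+1}\cdots\chi_d$. We show that this law is extremal in the whole class. It minimizes the relative variance of the reciprocal volume when $l\leqslant d-2$, and an analogous quantity involving the density at zero when $l=d-1,d$. Moreover, the volume stochastically dominates an explicit multiple of the chi product. We also find all simplices in the class whose volume is distributed as a multiple of this product.
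\end{abstract}

\maketitle

\section{Introduction and main results}

A centered Gaussian vector $X$ in $\R^d$ with covariance matrix $S$ satisfies
\begin{align*}
    |X|\eqd\langle Su,u\rangle^{1/2}\,\chi_d,
\end{align*}
where $u$ is uniform on the unit sphere and independent of the chi variable $\chi_d$. So the length fluctuates least when $X$ is isotropic. We are interested in the counterpart of this fact for simplices. Fix $1\leqslant l\leqslant d$ with $d\geqslant2$, and let
\begin{align}\label{chi}
    \Pi=\chi_{d-l+1}\cdots\chi_d,\qquad
    \E\,\Pi^p=\prod_{i=d-l+1}^d 2^{p/2}\,\frac{\Gamma((i+p)/2)}{\Gamma(i/2)},
\end{align}
where the factors of $\Pi$ are independent. Let $X_0,\ldots,X_l$ be independent centered Gaussian vectors with covariance matrices $\sg_0^2I,\ldots,\sg_l^2I$. The moments of the $l$-dimensional volume of their convex hull were computed by Miles~\cite{Miles} for equal weights $\sg_i$, and by Randon-Furling and Zaporozhets~\cite{RFZ} in general. Moseeva~\cite{Mos} proved the identity behind these moments:
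\begin{align}\label{weighted}
    l!\,|\conv(X_0,\ldots,X_l)|\eqd \sg_0\cdots\sg_l\sqrt{\sg_0^{-2}+\ldots+\sg_l^{-2}}\;\Pi.
\end{align}

Less is known when the weights are matrices. If one matrix is applied to all the vertices, then by a theorem of G\"otze, Gusakova and Zaporozhets~\cite{GGZ} the right-hand side of~\eqref{weighted} acquires an independent random factor. If one vertex is the origin and the others are independent, then the expected volume is a mixed volume of ellipsoids, as shown by Kabluchko and Zaporozhets~\cite{KZ}. In that setting, for $l=d$, an inequality of Barvinok~\cite{Bar} says that the relative variance of the volume is smallest for standard vertices. These results rely on rotational symmetry or on independence of the edges. A simplex without the origin whose vertices have different covariance matrices has, in general, neither property.

Here we assume neither. By a \emph{Gaussian simplex} we mean $\conv(X_0,\ldots,X_l)$, where $X_0,\ldots,X_l\in\R^d$ are centered and jointly Gaussian, and the $d\times l$ matrix
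\begin{align*}
    Y=[X_1-X_0,\ldots,X_l-X_0]
\end{align*}
has an invertible $dl\times dl$ covariance matrix $\Sigma$. Put
\begin{align*}
    V=l!\,|\conv(X_0,\ldots,X_l)|=\sqrt{\det Y^\T Y},\qquad
    \kappa=(\det\Sigma)^{1/(2d)},\qquad
    m(p)=\frac{\E V^p}{\E\,\Pi^p}.
\end{align*}
The moments are finite for $\re p>l-d-1$, and $m$ extends to an entire function (Lemma~\ref{lm-moments}).

We say that the simplex is \emph{of scalar type} if $Y\eqd PGQ$, where $G$ has independent standard Gaussian entries, $P$ and $Q$ are invertible, and $P=I$ in the case $l<d$. Then $V\eqd\kappa\Pi$, because $\sqrt{\det G^\T G}\eqd\Pi$. Suppose that the vertices are independent, with invertible covariance matrices $S_0,\ldots,S_l$. The columns of $Y$ then satisfy $\cov(Y_i,Y_j)=S_0+\delta_{ij}S_i$, which gives
\begin{align}\label{kappa}
    \kappa=\Big(\det S_0\cdots\det S_l\,\det\big(S_0^{-1}+\ldots+S_l^{-1}\big)\Big)^{1/(2d)}.
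\end{align}
For $S_i=\sg_i^2I$ this is the factor in~\eqref{weighted}. If $l\geqslant2$, such a simplex is of scalar type exactly when $S_i=\sg_i^2S$ for a single matrix $S$, with $S=I$ in the case $l<d$.

The main theorem is a lower bound for the fluctuations of the volume.

\begin{thm}\label{res1}
For every Gaussian simplex and every integer $k$ with $1\leqslant k\leqslant\min(d-l+1,d-1)$,
\begin{align}\label{logconvex}
    m(-k+1)\,m(-k-1)\geqslant m(-k)^2.
\end{align}
For $k=1$ this reads $m(-2)\geqslant m(-1)^2$, and here equality holds if and only if the simplex is of scalar type.
\end{thm}

To make the case $k=1$ explicit, denote by $\rho$ the density of $V$ on $[0,\infty)$ and put $\gamma_n=\Gamma(n/2)/\Gamma((n-1)/2)$.

\begin{cor}\label{cor1}
Every Gaussian simplex satisfies
\begin{align*}
    \E V^{-2}&\geqslant\frac{\gamma_d}{\gamma_{d-l}}\,(\E V^{-1})^2 &&\text{if } l\leqslant d-2,\\
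    \rho'(0)&\geqslant\frac{2\gamma_d}{\sqrt\pi}\,(\E V^{-1})^2 &&\text{if } l=d-1,\\
    -\rho'(0)&\geqslant\sqrt\pi\,\gamma_d\,\rho(0)^2 &&\text{if } l=d.
\end{align*}
In each case equality holds if and only if the simplex is of scalar type.
\end{cor}

The next result shows how far~\eqref{weighted} extends. It holds as an inequality for all Gaussian simplices, and as an identity only for those of scalar type.

\begin{thm}\label{res2}
For every Gaussian simplex and every $t>0$,
\begin{align}\label{stoch}
    \P[V>t]\geqslant\P[\kappa\Pi>t].
\end{align}
Moreover, $V\eqd c\,\Pi$ for some constant $c$ if and only if the simplex is of scalar type.
\end{thm}

For independent vertices and $l=d$, the rearrangement inequality of Paouris and Pivovarov~\cite{PP} together with~\eqref{weighted} gives a bound of the form~\eqref{stoch}, with the factor of~\eqref{weighted} evaluated at $\sg_i=(\det S_i)^{1/(2d)}$. By Minkowski's determinant inequality, \eqref{kappa} is strictly larger unless the $S_i$ are proportional. Volodko~\cite{Vol} obtained a small deviation bound for determinants with dependent Gaussian entries. It is attained by diagonal matrices, and is not sharp for standard Gaussian ones.

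For triangles, the analogy with the length of a vector is complete.

\begin{thm}\label{res3}
For every Gaussian simplex with $l=2$ there is a positive random variable $R$, independent of $\Pi$, such that $V\eqd R\,\Pi$.
\end{thm}

We do not know whether such a factor $R$ always exists for $l\geqslant3$. Its existence would make $m$ log-convex on the whole real line, whereas Theorem~\ref{res1} gives log-convexity only at the indicated integers.

The proof of Theorem~\ref{res1} compares $m(-1)^2$ and $m(-2)$ one two-dimensional plane at a time. On a plane, the determinant of $\cov(Y^\T u)$ splits into quadratic forms in $u$, as it would if the edges were independent. The key step, Lemma~\ref{lm-det}, shows that passing to these fictitious independent edges can only increase the determinant of the joint covariance matrix. Section~\ref{facts} contains this lemma and the other tools. Theorem~\ref{res1} and its corollary are proved in Section~\ref{prf1}, and the other two theorems in Section~\ref{prf2}.

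\section{Auxiliary results}\label{facts}

We use three classical facts. Let $\mathcal U$ be the set of $d\times l$ matrices with orthonormal columns, equipped with its invariant measure. Let $\mathcal T$ be the linear space of upper triangular $l\times l$ matrices. The diagonal entries of $T\in\mathcal T$ are denoted by $t_1,\ldots,t_l$.

\begin{st}[Triangular coordinates, {\cite[Lemma~2.7]{Rub}}]\label{triang}
There is a constant $c_{d,l}>0$ such that for every integrable function $f$ on $\R^{d\times l}$,
\begin{align*}
    \int\limits_{\R^{d\times l}}f(y)\,\dd y=c_{d,l}\int\limits_{\mathcal U}\int\limits_{\mathcal T}f(UT)\prod_{j=1}^l|t_j|^{d-j}\,\dd T\,\dd U.
\end{align*}
\end{st}

This is usually stated with $t_j>0$. Changing the signs of the columns of $U$ gives the form above. For $y=UT$ we have $\sqrt{\det y^\T y}=|t_1\cdots t_l|$.

\begin{st}[Anderson's inequality, \cite{And}]\label{anderson}
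If $\xi$ is a centered Gaussian vector in $\R^d$ and $\|\cdot\|$ is a seminorm, then $\P[\|\xi+a\|\leqslant t]\leqslant\P[\|\xi\|\leqslant t]$ for all $a\in\R^d$ and $t>0$.
\end{st}

\begin{st}[Riccati equation, {\cite[Chapters~9 and~16]{LR}}]\label{riccati}
Let $F$ and $C$ be complex $l\times l$ matrices, with $C$ Hermitian positive definite. Then the equation $F^*H+HF-H^2+C=0$ has a Hermitian positive definite solution $H$.
\end{st}

Let $G_{d,k}$ be the linear Grassmannian and $\nu_{d,k}$ its Haar probability measure. For $K\in G_{d,k}$ with an orthonormal basis $e_1,\ldots,e_k$, denote by $\Sigma_K$ the $kl\times kl$ covariance matrix of $(Y^\T e_1,\ldots,Y^\T e_k)$. Its determinant does not depend on the basis. We set $\det\Sigma_{\{0\}}=1$.

The following lemma is the Gaussian case of known properties of zeta distributions, see Rubin~\cite[Section~4]{Rub}. We include a proof in our normalization.

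\begin{lemma}\label{lm-moments}
The function $m$ extends to an entire function, and for $k=0,\ldots,d$,
\begin{align}\label{grass}
    m(-k)=\int\limits_{G_{d,k}}(\det\Sigma_K)^{-1/2}\,\nu_{d,k}(\dd K).
\end{align}
\end{lemma}

\begin{proof}
For a Schwartz function $f$ on $\R^{d\times l}$ and $\re p>l-d-1$, Statement~\ref{triang} gives
\begin{align}\label{mellin}
    \int f(y)(\det y^\T y)^{p/2}\,\dd y=\int\limits_{\R^l}\tilde f(t_1,\ldots,t_l)\prod_{j=1}^l|t_j|^{p+d-j}\,\dd t.
\end{align}
Here $\tilde f$ is obtained by integrating $c_{d,l}f(UT)$ over $U$ and over the off-diagonal entries of $T$. It is a Schwartz function that depends continuously on $f$. Let $\zeta_p(f)$ be the integral~\eqref{mellin} divided by $\E\,\Pi^p$. The distributions $|t|^\lambda/\Gamma((\lambda+1)/2)$ on the line are entire in $\lambda$. By~\eqref{chi}, $\zeta_p$ therefore extends to an entire family of tempered distributions. They are invariant under the left action of the orthogonal group $O(d)$, and so is
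\begin{align*}
    \eta_k(f)=(2\pi)^{kl/2}\int\limits_{G_{d,k}}\int\limits_{(K^\perp)^l}f(y)\,\dd y\;\nu_{d,k}(\dd K).
\end{align*}

We claim that $\zeta_{-k}=\eta_k$. For positive definite $B$ let $f_B(y)=\exp(-\tr(By^\T y)/2)$. The substitution $y\mapsto yB^{-1/2}$ shows that
\begin{align*}
    \zeta_p(f_B)=(2\pi)^{dl/2}(\det B)^{-(d+p)/2},\qquad
    \eta_k(f_B)=(2\pi)^{dl/2}(\det B)^{-(d-k)/2}.
\end{align*}
Differentiating in $B$ at $B=I$, we see that $\zeta_{-k}$ and $\eta_k$ agree on $gf_I$ whenever $g$ is a polynomial in the entries of $y^\T y$. The $O(d)$-average of any polynomial in $y$ has this form. Hence they agree on $gf_I$ for all polynomials $g$. Such functions are dense in the Schwartz space, which proves the claim.

Now let $f$ be the density of $Y$, so that $\zeta_p(f)=m(p)$. The inner integral in $\eta_k(f)$ is the density of $(Y^\T e_1,\ldots,Y^\T e_k)$ at zero, which equals $(2\pi)^{-kl/2}(\det\Sigma_K)^{-1/2}$.
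\end{proof}

From now on, a quadratic form on a Euclidean plane is identified with its matrix in an orthonormal basis. The proof of the next lemma combines two standard devices: spectral factorization through a Riccati equation~\cite{LR}, and the use of a Schur basis to bound the determinant of the imaginary part of a matrix, as in the Ostrowski--Taussky inequality~\cite{OT}.

\begin{lemma}\label{lm-det}
Let $M=\begin{pmatrix}A&B\\B^\T&D\end{pmatrix}$ be a real positive definite matrix with $l\times l$ blocks. For $x\in\R^2$ put
\begin{align*}
    M(x)=x_1^2A+x_1x_2(B+B^\T)+x_2^2D.
\end{align*}
Then there are positive definite quadratic forms $q_1,\ldots,q_l$ on $\R^2$ such that
\begin{align}\label{detineq}
    \det M(x)=q_1(x)\cdots q_l(x)\qquad\text{and}\qquad\det q_1\cdots\det q_l\geqslant\det M.
\end{align}
If the last inequality is an equality and the $q_j$ are proportional to each other, then $M=q_1\otimes C_0$ for a positive definite $l\times l$ matrix $C_0$.
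\end{lemma}

\begin{proof}
Multiplying each block by $A^{-1/2}$ on both sides divides $\det M(x)$ by $\det A$, and divides both sides of the inequality by $(\det A)^2$. So we may assume that $A=I$. Then $C=D-B^\T B$ is positive definite and $\det M=\det C$. By Statement~\ref{riccati} with $F=-iB$, there is a Hermitian positive definite matrix $H$ such that
\begin{align*}
    C=H^2+i(HB-B^\T H).
\end{align*}
Put $Z=iH-B$. Direct multiplication gives
\begin{align}\label{three}
    Z+Z^*=-(B+B^\T),\qquad Z^*Z=D,\qquad HZ-Z^*H=i(H^2+C).
\end{align}
By the first two relations, $M(x)=(x_1I-x_2Z)^*(x_1I-x_2Z)$. Hence the factorization in~\eqref{detineq} holds with
\begin{align*}
    q_j(x)=|x_1-z_jx_2|^2,\qquad\det q_j=(\im z_j)^2,
\end{align*}
where $z_1,\ldots,z_l$ are the eigenvalues of $Z$.

The matrix $W=H^{1/2}ZH^{-1/2}$ has the same eigenvalues. By the third relation in~\eqref{three}, its imaginary part
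\begin{align*}
    N=\frac{W-W^*}{2i}=H^{-1/2}\,\frac{H^2+C}{2}\,H^{-1/2}
\end{align*}
is positive definite. Choose an orthonormal basis of $\mathbb C^l$ in which $W$ is upper triangular. In this basis the diagonal entries of $N$ are $\im z_1,\ldots,\im z_l$. These numbers are therefore positive, and the $q_j$ are positive definite. Hadamard's inequality and the concavity of $\log\det$ give
\begin{align}\label{chain}
    \prod_{j=1}^l\im z_j\geqslant\det N=\frac{\det\big((H^2+C)/2\big)}{\det H}\geqslant\frac{\sqrt{\det H^2\det C}}{\det H}=\sqrt{\det M}.
\end{align}
This proves~\eqref{detineq}.

Suppose that equality holds throughout~\eqref{chain}. Then $N$ is diagonal in the chosen basis, and hence so is the triangular matrix $W$. Also $H^2=C$ by strict concavity, so $H$ is real. If the $q_j$ are proportional, then all the $z_j$ equal one number $z$, since they lie in the upper half-plane. Thus $Z=zI$. Taking real parts in $B=iH-zI$ gives $B=-(\re z)I$, while $D=Z^*Z=|z|^2I$. This means that $M=q_1\otimes I$.
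\end{proof}

The last lemma is an invariance identity of the same kind as the Furstenberg--Tzkoni formula~\cite{FT}.

\begin{lemma}\label{lm-circle}
Let $E$ be a Euclidean plane. Let $\mu_E$ be the probability measure on pairs $(u,v)$ of unit vectors in $E$ whose density with respect to arc lengths is proportional to $|\det(u,v)|^{d-2}$. Then for every positive definite quadratic form $q$ on $E$,
\begin{align*}
    \int\big(q(u)q(v)\big)^{-d/2}\,\dd\mu_E=(\det q)^{-d/2}.
\end{align*}
\end{lemma}

\begin{proof}
Substitute $u'=q^{1/2}u/\sqrt{q(u)}$ and $v'=q^{1/2}v/\sqrt{q(v)}$. Then $\dd u'=\sqrt{\det q}\;\dd u/q(u)$, the same holds for $v$, and $|\det(u',v')|=\sqrt{\det q}\;|\det(u,v)|/\sqrt{q(u)q(v)}$. Therefore
\begin{align*}
    |\det(u',v')|^{d-2}\,\dd u'\,\dd v'=(\det q)^{d/2}\big(q(u)q(v)\big)^{-d/2}\,|\det(u,v)|^{d-2}\,\dd u\,\dd v.
\end{align*}
Integrating both sides gives the claim.
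\end{proof}

\section{Proof of Theorem \ref{res1}}\label{prf1}

\emph{The case $k=1$.} For a unit vector $u$ put $h(u)=(\det\cov(Y^\T u))^{-1/2}$. By Lemma~\ref{lm-moments}, $m(-1)^2=\E[h(u)h(v)]$, where $u$ and $v$ are independent and uniform on the unit sphere of $\R^d$. By the linear Blaschke--Petkantschin formula~\cite[Theorem~7.2.1]{SW}, their span $E$ has the law $\nu_{d,2}$, and given $E$ the pair $(u,v)$ has the law $\mu_E$. Thus
\begin{align}\label{square}
    m(-1)^2=\int\limits_{G_{d,2}}J(E)\,\nu_{d,2}(\dd E),\qquad J(E)=\int h(u)h(v)\,\dd\mu_E.
\end{align}

Fix $E$ with an orthonormal basis $e_1,e_2$, and apply Lemma~\ref{lm-det} to $M=\Sigma_E$. Since $M(x)$ is the covariance matrix of $Y^\T(x_1e_1+x_2e_2)$, we obtain forms $q_1,\ldots,q_l$ on $E$ whose product equals $h^{-2}$ on the unit circle. If $l<d$, set in addition $q_j(u)=|u|^2$ for $j=l+1,\ldots,d$. We now use H\"older's inequality with $d$ equal exponents, then Lemma~\ref{lm-circle}, and then~\eqref{detineq}:
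\begin{align}\label{plane}
\begin{split}
    J(E)&=\int\prod_{j=1}^d\big(q_j(u)q_j(v)\big)^{-1/2}\,\dd\mu_E
    \leqslant\prod_{j=1}^d\left(\int\big(q_j(u)q_j(v)\big)^{-d/2}\,\dd\mu_E\right)^{1/d}\\
    &=\prod_{j=1}^l(\det q_j)^{-1/2}\leqslant(\det\Sigma_E)^{-1/2}.
\end{split}
\end{align}
Integrating over $E$ and using~\eqref{square} and~\eqref{grass}, we get $m(-1)^2\leqslant m(-2)$.

\medskip
\emph{The case of equality.} For a simplex of scalar type $m(p)=\kappa^p$, so equality holds. Conversely, suppose that $m(-1)^2=m(-2)$. Both $J(E)$ and $\det\Sigma_E$ are continuous in $E$, so both inequalities in~\eqref{plane} are equalities for every $E$. Equality in H\"older's inequality means that the functions $q_j(u)q_j(v)$, $j=1,\ldots,d$, are proportional. Hence so are the forms $q_1,\ldots,q_d$. By the last part of Lemma~\ref{lm-det},
\begin{align*}
    \cov(Y^\T u,Y^\T v)=a_E(u,v)\,C_E\qquad\text{for all }u,v\in E,
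\end{align*}
where $C_E$ is positive definite and $a_E$ is a scalar product on $E$ whose quadratic form is proportional to $q_d$.

Normalize $C_E$ by $\det C_E=1$. Two planes with a common line then have the same matrix $C_E$. For any two planes there is a third one sharing a line with each, so $C_E=C$ does not depend on $E$. Consequently,
\begin{align*}
    \cov(Y^\T u,Y^\T v)=a(u,v)\,C\qquad\text{for all }u,v\in\R^d.
\end{align*}
The function $a$ is bilinear because the left-hand side is, and it is a scalar product on each plane. So $a(u,v)=\langle Su,v\rangle$ with $S$ positive definite, and $Y\eqd S^{1/2}GC^{1/2}$. If $l<d$, then $q_d(u)=|u|^2$. In this case $a(u,u)$ is constant on every great circle, and $S$ is a multiple of $I$. Thus the simplex is of scalar type.

\medskip
\emph{The case $k\geqslant2$.} Fix $K\in G_{d,k-1}$ and condition $Y$ on $Y^\T u=0$ for all $u\in K$. The result is a centered Gaussian matrix with $l$ columns in $K^\perp$ and an invertible covariance matrix $\Sigma^K$. Since $\dim K^\perp=d-k+1\geqslant\max(l,2)$, it is the edge matrix of a Gaussian simplex in $K^\perp$. Let $m_K$ be the corresponding function $m$. By the case $k=1$, we have $m_K(-1)^2\leqslant m_K(-2)$.

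For a subspace $L\subset K^\perp$, the Schur complement formula gives
\begin{align*}
    \det\Sigma_{K\oplus L}=\det\Sigma_K\,\det(\Sigma^K)_L.
\end{align*}
If $K$ is uniform and $L$ is a uniform $j$-dimensional subspace of $K^\perp$, then $K\oplus L$ is uniform in $G_{d,k-1+j}$. So Lemma~\ref{lm-moments}, applied in $\R^d$ and in $K^\perp$, yields
\begin{align*}
    m(-k+1-j)=\int\limits_{G_{d,k-1}}m_K(-j)\,(\det\Sigma_K)^{-1/2}\,\nu_{d,k-1}(\dd K),\qquad j=0,1,2.
\end{align*}
As $m_K(0)=1$, the Cauchy--Schwarz inequality gives
\begin{align*}
    m(-k)^2\leqslant m(-k+1)\int\limits_{G_{d,k-1}}m_K(-1)^2\,(\det\Sigma_K)^{-1/2}\,\nu_{d,k-1}(\dd K)\leqslant m(-k+1)\,m(-k-1).
\end{align*}
The theorem is proved. \qed

\begin{proof}[Proof of Corollary~\ref{cor1}]
For $i\geqslant3$ we have $\E\chi_i^{-2}/(\E\chi_i^{-1})^2=\gamma_i/\gamma_{i-1}$. If $l\leqslant d-2$, it follows that $\E\,\Pi^{-2}/(\E\,\Pi^{-1})^2=\gamma_d/\gamma_{d-l}$. So the first inequality is the same as $m(-2)\geqslant m(-1)^2$.

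Now let $l\geqslant d-1$, and put $\Pi'=\chi_3\cdots\chi_d$ (with $\Pi'=1$ if $d=2$). Then
\begin{align*}
    \E V^p=m(p)\,\E(\Pi')^p\cdot
    \begin{cases}
        2^{p/2}\,\Gamma(1+p/2), & l=d-1,\\
        \Gamma(1+p), & l=d.
    \end{cases}
\end{align*}
This function is holomorphic for $\re p>-3$, apart from at most simple poles at $-1$ and $-2$. Denote the residues there by $r_1$ and $r_2$. In~\eqref{mellin} with $f$ the density of $Y$, integrate by parts repeatedly in each variable on each orthant. This shows that the function decays faster than any power of $|\im p|$ in vertical strips. We may therefore move the line of integration in the Mellin inversion formula to $\re p=-5/2$, and we obtain
\begin{align*}
    \rho(t)=r_1+r_2t+O(t^{3/2}),\qquad t\to0.
\end{align*}

Write $b_j=m(-j)\,\E(\Pi')^{-j}$. For $l=d-1$ we get $\E V^{-1}=\sqrt{\pi/2}\;b_1$ and $\rho'(0)=b_2$. For $l=d$ we get $\rho(0)=b_1$ and $\rho'(0)=-b_2$. Finally,
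\begin{align*}
    \frac{b_2}{b_1^2}=\frac{\gamma_d}{\gamma_2}\,\frac{m(-2)}{m(-1)^2}=\sqrt\pi\,\gamma_d\,\frac{m(-2)}{m(-1)^2},
\end{align*}
and Theorem~\ref{res1} gives both inequalities with their cases of equality.
\end{proof}

\section{Proofs of Theorems \ref{res2} and \ref{res3}}\label{prf2}

Let $f$ be the density of $Y$. By Statement~\ref{triang} we may write $Y=UT$ and $V=|t_1\cdots t_l|$, where the pair $(U,T)$ has the density
\begin{align}\label{joint}
    c_{d,l}\,f(UT)\prod_{j=1}^l|t_j|^{d-j}.
\end{align}
For fixed $U$, the function $T\mapsto f(UT)$ is proportional to a centered Gaussian density on $\mathcal T$.

\begin{proof}[Proof of Theorem~\ref{res2}]
Assume first that the columns of $Y$ are independent. We separate one column at a time, as is done for the expected volume in~\cite{KZ}. (This special case of~\eqref{stoch} can also be deduced from~\cite{PP}.) By~\eqref{joint}, the columns of $T$ are independent given $U$. The conditional density of $t_j$ is proportional to $|t|^{d-j}\exp(-t^2/(2\tau_j^2))$, where $\tau_j=\tau_j(U)$ is positive and continuous on the compact set $\mathcal U$. So the ratios $|t_j|/\tau_j$ are independent of each other and of $U$, and are distributed as $\chi_{d-j+1}$. Hence $V\eqd R\,\Pi$, where $R=\tau_1\cdots\tau_l$ is independent of $\Pi$ and bounded away from $0$ and $\infty$.

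It follows that $m(p)=\E R^p$ for all complex $p$, as both sides are entire. Lemma~\ref{lm-moments} with $k=d$ gives
\begin{align*}
    \E R^{-d}=(\det\Sigma)^{-1/2}=\kappa^{-d}.
\end{align*}
The density of $\chi_d^d$ is proportional to $\exp(-x^{2/d}/2)$, which decreases on $[0,\infty)$. Since $\Pi^d$ is a scale mixture of $\chi_d^d$, its distribution function $\Phi$ is concave on $[0,\infty)$. By Jensen's inequality,
\begin{align*}
    \P[V\leqslant t]=\E\,\Phi(t^dR^{-d})\leqslant\Phi(t^d\kappa^{-d})=\P[\kappa\Pi\leqslant t].
\end{align*}

In the general case, let $Y_1,\ldots,Y_l$ be the columns of $Y$ and put $\xi_j=Y_j-\E[Y_j\mid Y_1,\ldots,Y_{j-1}]$. The $\xi_j$ are independent centered Gaussian vectors, and $\prod_j\det\cov(\xi_j)=\det\Sigma$. Let $V_j$ be the volume of the parallelotope spanned by $Y_1,\ldots,Y_j,\xi_{j+1},\ldots,\xi_l$. Condition on all $\xi_i$ with $i\ne j$. Then $Y_1,\ldots,Y_{j-1}$ and $Y_j-\xi_j$ are fixed, and the volume is a seminorm of the $j$-th spanning vector. Statement~\ref{anderson} gives $\P[V_j\leqslant t]\leqslant\P[V_{j-1}\leqslant t]$. Since $V_l=V$ and the first part of the proof applies to $V_0$, we obtain~\eqref{stoch}.

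If $V\eqd c\,\Pi$, then $m(p)=c^p$ for all $p$. So $m(-2)=m(-1)^2$, and the simplex is of scalar type by Theorem~\ref{res1}. The converse was noted in the introduction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{res3}]
Let $l=2$. Condition on $U$ and integrate out the off-diagonal entry of $T$ in~\eqref{joint}. The pair $(t_1,t_2)$ then has a density proportional to
\begin{align*}
    |t_1|^{d-1}|t_2|^{d-2}\exp\Big(-\frac{at_1^2+2bt_1t_2+ct_2^2}{2}\Big),
\end{align*}
where $a,b,c$ depend on $U$ and satisfy $a>0$, $ac>b^2$. Hence $x=t_1t_2$ has a conditional density proportional to
\begin{align*}
    |x|^{d-2}e^{-bx}\int\limits_{\R}\exp\Big(-\frac{at^2+cx^2t^{-2}}{2}\Big)\,\dd t
    =\sqrt{\frac{2\pi}{a}}\;|x|^{d-2}\,e^{-bx-\sqrt{ac}\,|x|},
\end{align*}
by the classical Cauchy--Schl\"omilch integral. Let $\varepsilon$ be the sign of $x$ and put $R=(\sqrt{ac}+\varepsilon b)^{-1}$. Given $U$ and $\varepsilon$, the ratio $V/R=|x|/R$ has the gamma distribution with shape $d-1$ and scale $1$. It is therefore independent of $R$. When $Y$ has independent standard entries, we have $a=c=1$, $b=0$ and $V\eqd\Pi$. So this gamma distribution is the law of $\Pi$.
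\end{proof}

The invertibility of $\Sigma$ cannot be dropped from the second part of Theorem~\ref{res2}. Take $d=l=2$, let $Y_1$ be standard Gaussian, and let $Y_2$ be $Y_1$ rotated through a right angle. This triangle is not of scalar type, yet $V=|Y_1|^2\eqd2\,\Pi$.

\end{document}
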